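\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\sf T}}
\def\thesection{\arabic{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How Small a Weighted Minority Can Destabilize\\
Scalar Saturation Filters Under Moving Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed filter can be protected from falsified observations by saturating the innovation and then averaging with neighbors. The known stability guarantee is the same whether the attacked sensors are fixed or move. We study how far this guarantee can be improved for an unstable scalar plant with bounded noise, measured by $N$ identical sensors that average with nonnegative weights over an undirected graph. The graph, the communication rate and the growth rate define a polytope of weightings of the sensors. Let $\omega_s$ be the largest weight that $s$ sensors can carry. We first show that $s$ fixed attacks can be tolerated if and only if $\omega_s<1/2$. We then prove that $s$ moving attacks can be tolerated if $\omega_s\le c(\ln N)^{-3/2}$, where $c$ is an absolute constant. The exponent $3/2$ is sharp: we construct networks with $\omega_s=O((\ln N)^{-3/2})$ that do not tolerate $s$ moving attacks, whichever common memoryless gain in $[0,1]$ replaces the saturation. In these networks a fixed attacker needs $\Omega((\ln N)^{3/2})$ times as many sensors as a moving one. Finally, for $1<a\le2$, a network that tolerates $k$ fixed attacks at growth rate $a^2$ tolerates $\lfloor k/20\rfloor$ moving attacks at growth rate $a$.
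\end{abstract}

\section{Introduction}

Sensor networks often track a physical process without a fusion center. Each sensor corrects its own estimate with its own observation and then averages with its neighbors. Averaging spreads information through the network, but it spreads false data just as well.

He, Ren, Sandberg and Johansson \cite{he} proposed to clip each correction at a level $\beta$ and to follow it by $L$ consensus steps. A distinctive feature of their analysis is that the attacked sensors may change at every time. For a scalar plant with identical sensors, they obtain a bounded error whenever fewer than half of the sensors are attacked, provided that $L$ is large and the plant is only slightly unstable. This is also the limit for fixed attacks, so in that regime the attacker gains nothing by moving.

A large $L$ makes the network behave almost like a fusion center. To see how far the guarantee extends to other communication rates, we consider three questions.
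\begin{enumerate}
\item For a given graph and a given $L$, exactly which fixed attacks does the filter survive?
\item Does the same condition protect it against moving attacks?
\item If not, by how much must the condition be strengthened?
\end{enumerate}

\subsection*{Related Work}

For centralized estimation with a fixed attacked set, fewer than half of the sensors can be corrected \cite{fawzi}. The same maximum is attainable when the set changes over time \cite{chang}. For static estimators defined by convex costs, resilience is decided by comparing the largest influence of the attacked sensors with that of the others \cite{han}.

Chen, Kar and Moura used saturated innovations for the distributed estimation of a static parameter, and obtained conditions that do not depend on the connected graph \cite{chen1,chen2}. Unstable plants were treated in \cite{hecdc} for fixed attacks and in \cite{he} for moving ones. Both papers cover vector plants and give sufficient conditions in terms of the spectral gap. The influence of the graph and of $L$ was recently examined by simulation \cite{ghods}. We know of no earlier result that separates fixed from moving attacks for this filter on a scalar plant.

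Our tools come from the theory of symmetric diffusions. The worst-case error satisfies an obstacle problem like that of the divisible sandpile \cite{levine}, with a growth term as in Helmholtz partial balayage \cite{gardiner}. The key quantity is the width of a pulse that has traveled through the network. For random walk on an $N$-node graph, Norris, Peres and Zhai \cite{npz} bounded the probability of first hitting a node at time $t$ by $O(\ln N/t)$, and gave examples of order $\sqrt{\ln N}/t$. A bound of the first type would give the exponent $2$ in our problem. The exponent $3/2$ requires an upper bound of the second type. We derive one from an inequality of Sa\u{g}lam \cite{saglam} and a continuous-time counterpart of his near log-convexity theorem.

\subsection*{Objectives and Contributions of the Paper}

Our objective is to find the limits of the filter in \cite{he} for a scalar plant, identical sensors, and nonnegative consensus weights on an undirected graph. Within this setting, the contributions are as follows.

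i) We characterize resilience to $s$ fixed attacks by the weighted-minority condition $\omega_s<1/2$ (Theorem~\ref{thm:fixed}). No other common memoryless gain in $[0,1]$ tolerates more attacks than saturation (Lemma~\ref{lem:compare}).

ii) We prove that $\omega_s\le c_1(\ln N)^{-3/2}$ is sufficient against $s$ moving attacks. The constant does not depend on the graph, the communication rate or the plant (Theorem~\ref{thm:moving}).

iii) We construct networks showing that this condition can be relaxed by at most a constant factor (Theorem~\ref{thm:sharp}). They are unweighted graphs with $L=1$, and they admit the consensus step size prescribed in \cite{he}.

iv) We show that a margin in the growth rate removes the dependence on $N$ (Theorem~\ref{thm:margin}).

Items ii) and iii) form the main result. Among conditions that bound $\omega_s$ by a function of $N$, the best bound is $1/2$ for fixed attacks and of order $(\ln N)^{-3/2}$ for moving attacks.

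Section~\ref{sec:problem} states the model. Sections~\ref{sec:fixed} and \ref{sec:moving} treat fixed and moving attacks. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\emph{Notations.} The vector $\one$ has all entries equal to one, and $\one_S$ is the indicator vector of a set $S$. Inequalities, absolute values and the positive part $(\cdot)_+$ act entrywise. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The principal submatrix of $P$ on $S$ is $P_{SS}$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Graph Preliminaries}

The $N\ge2$ sensors are the nodes of a simple undirected graph with Laplacian $\mathcal L$ and largest degree $d_{\max}$. Running $L\ge1$ consensus steps of size $\alpha$ applies the matrix $P=(I-\alpha\mathcal L)^L$.

\begin{assumption}\label{ass:graph}
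The graph is connected and $0<\alpha\le1/d_{\max}$.
\end{assumption}

Thus $P$ is symmetric, nonnegative and stochastic. The step size used in \cite{he} is $\alpha^*=2/(\lambda_2(\mathcal L)+\lambda_{\max}(\mathcal L))$. It exceeds $1/d_{\max}$ on some graphs, but not on those of Theorem~\ref{thm:sharp}.

\subsection{System Model}

The plant and the observations are
\begin{align*}
x(t+1)&=ax(t)+w(t),\\
y_i(t)&=x(t)+v_i(t)+\xi_i(t),
\end{align*}
where all variables are real and $\xi_i(t)$ is the attack signal. Let $\hat x_i(t)$ be the estimate of sensor $i$ and $e_i(t)=\hat x_i(t)-x(t)$.

\begin{assumption}\label{ass:plant}
We have $a>1$, $|w(t)|\le b_w$, $|v_i(t)|\le b_v$ and $|e_i(0)|\le\eta_0$. The bounds are known, and $b_w>0$.
\end{assumption}

A \emph{gain function} is any map $\kappa:\mathbb R\to[0,1]$. With the innovation $r_i(t)=y_i(t)-a\hat x_i(t-1)$, it defines the filter
\begin{equation}\label{eq:filter}
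\begin{split}
\tilde x_i(t)&=a\hat x_i(t-1)+\kappa(r_i(t))\,r_i(t),\\
\hat x(t)&=P\tilde x(t).
\end{split}
\end{equation}
The saturation $\kappa(r)=\min\{1,\beta/|r|\}$ gives Algorithm~1 of \cite{he}. Rules that discard large innovations are also gain functions.

\subsection{Attack Model}

Let $s\ge1$. Under \emph{$s$ moving attacks}, the attacker chooses a set $S(t)$ of at most $s$ sensors at each time $t\ge1$. The signal $\xi_i(t)$ is arbitrary on $S(t)$ and zero elsewhere. Under \emph{$s$ fixed attacks}, $S(t)$ does not depend on $t$. The sensors do not know $S(t)$ in either case.

\subsection{Problem of Interest}

\begin{definition}
Filter \eqref{eq:filter} is \emph{resilient} to a class of attacks if $|e_i(t)|$ is bounded uniformly over $i$, $t$, the attacks in the class, and the admissible noises and initial errors. The network \emph{tolerates} the class if some gain function gives a resilient filter.
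\end{definition}

We want to know when the network tolerates $s$ fixed or $s$ moving attacks. Assumptions~\ref{ass:graph} and \ref{ass:plant} are in force throughout, except in the directed example of Section~\ref{sec:examples}.

\section{Resilience to Fixed Attacks}\label{sec:fixed}

We first reduce the filter to a monotone recursion and then solve the recursion for a fixed set.

\subsection{Comparison System}

Put $B=aP$. For a real number $\theta$ and a schedule $S(\cdot)$, define
\begin{equation}\label{eq:zeta}
\zeta(t)=\big(B\zeta(t-1)+\one_{S(t)}-\theta\one\big)_+,\quad\zeta(0)=0.
\end{equation}
Each attacked sensor adds one unit of error, and every sensor removes up to $\theta$ units. The solution is nonincreasing in $\theta$.

\begin{lemma}\label{lem:compare}
For $s$ fixed attacks, and also for $s$ moving attacks, the following are equivalent:
\begin{enumerate}
\item The network tolerates the class.
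\item The saturation filter is resilient for all large $\beta$.
\item For some $\theta<1/2$, the solution of \eqref{eq:zeta} is bounded uniformly over time and over the schedules of the class.
\end{enumerate}
Moreover, let $b_0=\max\{b_v,\eta_0\}$. If $(1-2\theta)\beta\ge ab_0+b_w+b_v$, the saturation filter satisfies
\begin{equation}\label{eq:error}
|e(t)|\le2\beta P\zeta(t)+b_0\one.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\subsection{Connection with Weighted Majorities}

Define
\begin{align*}
\mathcal U&=\{u\ge0:\ \one\T u=1,\ u\le B\T u\},\\
\omega_s&=\max\{\one_S\T u:\ u\in\mathcal U,\ |S|\le s\}.
\end{align*}
A weighting $u$ belongs to $\mathcal U$ if prediction and consensus never decrease the $u$-weighted sum of nonnegative errors. The uniform weighting has this property, so $\omega_s\ge1/N$.

\begin{theorem}\label{thm:fixed}
(\textbf{Fixed attacks}) The network tolerates $s$ fixed attacks if and only if $\omega_s<1/2$.
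\end{theorem}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Under exact averaging, $P=\one\one\T/N$, the condition reads $s<N/(2a)$. Now take any $L$ and any $\alpha<1/d_{\max}$, and let $a\downarrow1$. Every limit point of $\mathcal U$ satisfies $u=Pu$ and is therefore uniform, so the condition becomes $s<N/2$.

Theorem~\ref{thm:fixed} thus covers rates far below those of \cite[Theorem~1]{he}. Let $\gamma=(\lambda_{\max}-\lambda_2)/(\lambda_{\max}+\lambda_2)$. In our setting, the left side of the stability condition there is at most $\beta(N-s)/N$, and its right side is at least $\sqrt N\gamma^L\beta(N-s)/N$. That condition therefore requires $\gamma^L\le N^{-1/2}$.

\section{Resilience to Moving Attacks}\label{sec:moving}

A moving attacker can inject errors at different places and times so that they reach one region together. What it gains depends on how narrow a delayed pulse can be. We bound this width first.

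\subsection{Width of a Delayed Pulse}

In the next two lemmas, $Q$ is a symmetric matrix with nonnegative entries, and $f,g$ are nonnegative unit vectors.

\begin{lemma}\label{lem:convex}
Let $G(\tau)=g\T e^{\tau(Q-I)}f$. For all $\tau>0$ and $x\ge0$,
\[
G(\tau e^{x})\,G(\tau e^{-x})\ge G(\tau)^{2\cosh x}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

This is the continuous-time counterpart of \cite{saglam} mentioned above. Its proof bounds a current by the entropy production, as in \cite{shiraishi}, and ends with a Riccati comparison of Li--Yau type \cite{liyau}.

\begin{lemma}\label{lem:pulse}
Let $F_t=g\T Q^tf$ and $m\ge1$. Put $m_t=m$ for $t<m^2$ and $m_t=\sqrt m$ for $t\ge m^2$. If $t\ge1$ and $F_t\ge e^{-m}$, then
\[
F_t\le e^{14}\,\frac{m_t}{t}\sum_{l\ge0}F_l .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

So a pulse of height $e^{-m}$ that arrives after a long delay $t$ has width at least of order $t/\sqrt m$.

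\subsection{The Sharp Threshold}

\begin{theorem}\label{thm:moving}
(\textbf{Moving attacks}) There is an absolute constant $c_1>0$ such that the network tolerates $s$ moving attacks whenever
\[
\omega_s\le c_1(\ln N)^{-3/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:moving}.
\end{proof}

\begin{theorem}\label{thm:sharp}
(\textbf{Sharpness}) There is an absolute constant $c_2$ with the following property. For infinitely many $N$, there are an integer $s$ and a connected graph on $N$ nodes with $\alpha^*\le1/d_{\max}$ such that, for $L=1$ and each $\alpha\in(0,1/d_{\max}]$, some $a\in(1,2)$ satisfies:
\begin{enumerate}
\item $\omega_s\le c_2(\ln N)^{-3/2}$.
\item The network tolerates $k$ fixed attacks for every $k\le s(\ln N)^{3/2}/c_2$.
\item The network does not tolerate $s$ moving attacks. For the saturation filter with any $\beta>0$, such an attack of finite duration makes the error grow exponentially, even without noise or initial error.
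\end{enumerate}
\end{theorem}
\begin{proof}
The graph is defined in Section~\ref{sec:examples} and analyzed in Appendix~\ref{app:sharp}.
\end{proof}

The exponent $3/2$ has the same source in both proofs. The relevant delays range over a factor polynomial in $N$, which gives order $\ln N$ octaves. The relevant pulses are at most polynomially small, so order $\sqrt{\ln N}$ of them fit into each octave.

Theorem~\ref{thm:sharp} is consistent with \cite{he}, whose rate condition fails in the example. It shows that no refinement of that analysis, and no other gain function, can match the fixed-attack condition while still covering moving attacks.

\subsection{A Margin in the Growth Rate}

The next result compares the two attack models at different growth rates, with the same matrix $P$.

\begin{theorem}\label{thm:margin}
(\textbf{Margin}) Suppose that the network tolerates $k$ fixed attacks at a growth rate $\bar a>a$. Let $p=s/(k+1)$. If
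\begin{equation}\label{eq:margin}
p+\frac{\bar a(a-1)}{\bar a-a}\sqrt p<\frac12,
\end{equation}
then it tolerates $s$ moving attacks at growth rate $a$. In particular, $s\le k/20$ suffices if $a\le2$ and $\bar a=a^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

Passing from $a^2$ to $a$ corresponds to sampling the plant twice as often. By Theorem~\ref{thm:sharp}, no constant can replace $20$ when $\bar a=a$.

\section{Examples}\label{sec:examples}

\subsection{The Network of Theorem~\ref{thm:sharp}}

Fix an integer $q\ge100$ and define
\begin{gather*}
n=q^2,\qquad J=q^3,\qquad R=J4^{n+1},\\
\nu_1=1,\qquad \nu_{j+1}=\lceil(1+13/q)\nu_j\rceil,\\
p_0=1,\qquad p_1=4,\qquad p_{l+1}=4p_l-p_{l-1},\\
E=R^2p_{n+1},\qquad g=\nu_JE,\qquad s=gR^2.
\end{gather*}
Note that $1\le p_l\le4^l$. The graph has three parts.

\emph{Target.} This is a complete graph $K$ on $Js/4$ nodes.

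\emph{Branches.} For $j=1,\dots,J$, branch $j$ has a group $V_0$ of $s$ nodes and groups $V_1,\dots,V_n$ of $g$ nodes each. With $\nu=\nu_j$, its edges are as follows.
\begin{itemize}
\item Split $V_0$ into $R^2$ blocks of size $g$. Join each block to $V_1$ by a $\nu$-regular bipartite graph.
\item For $1\le l<n$, join $V_l$ to $V_{l+1}$ by a $\nu R$-regular bipartite graph.
\item Join $V_n$ to $g$ nodes of $K$ by a $\nu E$-regular bipartite graph. Different branches use disjoint nodes of $K$.
\item Give each node of the branch further edges, leading to the sink, until its degree is $2g+4\nu R$. Each node needs between $1$ and $3g$ of them.
\end{itemize}

\emph{Sink.} Let $n_0$ be the number of nodes defined so far, and let $d=100gn_0^2$. The number of edges leading to the sink is an even integer $2h\le3gn_0$. The sink $H$ is the complete bipartite graph $K_{d,d}$ with a matching of $h$ edges removed. Each of the $2h$ freed endpoints receives one edge from a branch. Every sink node then has degree $d=d_{\max}$.

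The growth rate is $a=1/(1-2g\alpha)$.

The branches act as delay lines with equal gains and different speeds. A fixed attacker must occupy a constant fraction of them to overwhelm the target. A moving attacker visits the groups $V_0$ one at a time, slowest branch first, and all $J$ pulses arrive together.

\subsection{A Directed Ring}

Theorem~\ref{thm:moving} depends on symmetry. The proofs of Lemma~\ref{lem:compare} and Theorem~\ref{thm:fixed} only need $P$ to be doubly stochastic, so they apply to a directed ring with
\[
(Bz)_{i+1}=(a-1)z_{i+1}+z_i,\qquad 1<a<2.
\]
Here $u\in\mathcal U$ implies $u_{i+1}\ge(2-a)u_i$. Hence $\omega_s\to s/N$ as $a\downarrow1$, and every fixed minority is tolerated for $a$ close to one. However, attacking the single sensor $t\bmod N$ at time $t$ makes its entry of $\zeta(t)$ at least $t/2$, for every $\theta\le1/2$. Thus one moving attack is not tolerated.

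\section{Conclusion and Future Work}\label{sec:conclusion}

For the scalar filter \eqref{eq:filter} with symmetric nonnegative consensus weights, a fixed attacker needs half of the weight. A moving attacker needs weight at least of order $(\ln N)^{-3/2}$, and on some networks this much is enough. The constants have not been optimized, and the extremal networks are very large.

Our bounds match in terms of weight. In terms of the number of sensors, Theorem~\ref{thm:sharp} gives a loss of order at least $(\ln N)^{3/2}$, but we have not proved a matching upper bound at the same growth rate. Vector plants with different observation vectors are also left open. The negative results do not apply to filters with sensor-dependent gains, extra memory, or relayed observations.

\appendix

Symbols introduced within a proof are local to it.

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

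Let $z_i=\tilde x_i(t)-x(t)$, $p_i=ae_i(t-1)-w(t-1)$ and $\phi(r)=r\kappa(r)$. Then
\[
z_i(t)=p_i+\phi(v_i+\xi_i-p_i),\qquad e(t)=Pz(t).
\]

We prove \eqref{eq:error} by induction. It holds at $t=0$. If it holds at $t-1$, then
\[
|p_i|+b_v\le2\beta(B\zeta(t-1))_i+(1-2\theta)\beta.
\]
Under saturation, $|z_i|\le b_v+(|p_i|+b_v-\beta)_+$ for $i\notin S(t)$, and $|z_i|\le|p_i|+\beta$ for $i\in S(t)$. Both cases give $|z_i|\le2\beta\zeta_i(t)+b_0$. Applying $P$ proves \eqref{eq:error}. Hence 3) implies 2), and 2) clearly implies 1).

Assume 1), and let $\beta=\sup|\phi|$ for a resilient gain function. If $\beta=\infty$, one attacked sensor makes $|\one\T e(1)|$ arbitrarily large. If $\beta=0$, the process noise makes the error diverge. So $0<\beta<\infty$. After reversing all signs if necessary, $\beta=\sup_{r>0}\phi(r)$.

Take $e(0)=z(0)=0$, $v=0$ and $w=-b_w$. Give each attacked sensor an innovation $r>0$ with $\phi(r)\ge\beta-b_w/2$. Inductively $p_i\ge0$, and every attack-free sensor has $z_i\ge(p_i-\beta)_+$. Therefore
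\[
z(t)\ge\big(Bz(t-1)+2\beta\one_{S(t)}-(\beta-b_w/2)\one\big)_+ .
\]
It follows that $z(t)\ge2\beta\zeta(t)$ for $\theta=1/2-b_w/(4\beta)$. Since $\one\T z(t)=\one\T e(t)$ is uniformly bounded, 3) holds.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $|S|\le s$. By linear programming duality, $\max_{u\in\mathcal U}\one_S\T u$ is the least $\theta$ for which $(I-B)Z+\theta\one\ge\one_S$ has a solution $Z\ge0$. So there is $Z_S\ge0$ with
\begin{equation}\label{eq:super}
BZ_S+\one_S-\omega_s\one\le Z_S .
\end{equation}
For $\theta=\omega_s$ and $S(t)\equiv S$, induction gives $\zeta(t)\le Z_S$. By Lemma~\ref{lem:compare}, $\omega_s<1/2$ is sufficient.

Conversely, let $\one_S\T u\ge1/2$ for some $u\in\mathcal U$. For $S(t)\equiv S$ we have $u\T\zeta(t)\ge u\T\zeta(t-1)+1/2-\theta$. This diverges for every $\theta<1/2$.

\subsection{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

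By continuity we may assume that $f$ and $g$ have positive entries. Let $\ell=\ln G$. We first prove
\begin{equation}\label{eq:ode}
\tau^2\ell''(\tau)+\tau\ell'(\tau)-\ell(\tau)\ge0 .
\end{equation}
Fix $\tau$ and put $M=I-Q$. For $r\in[0,\tau]$, let $f(r)=e^{-rM}f$ and $g(r)=e^{-(\tau-r)M}g$. These vectors are positive. We omit the argument $r$, write a dot for $d/dr$, and evaluate $G$ and $\ell$ at $\tau$. For every $r$,
\[
G=g\T f,\qquad G'=-g\T Mf,\qquad G''=(Mg)\T Mf .
\]
Define
\begin{align*}
\rho_i&=f_ig_i/G,&\Gamma_{ij}&=f_iQ_{ij}g_j/G,\\
\chi_i&=\ln(g_i/f_i),&\phi_i&=(Mf)_i/f_i .
\end{align*}
Then $\rho$ is a probability vector, and
\begin{equation}\label{eq:rho}
\dot\rho_i=\frac{f_i(Mg)_i-g_i(Mf)_i}{G}=\sum_j(\Gamma_{ji}-\Gamma_{ij}).
\end{equation}
Double sums below run over the ordered pairs with $Q_{ij}>0$.

\emph{Step 1: entropy production.} Let $\Sigma=\sum_{i,j}\Gamma_{ij}(\chi_j-\chi_i)$. Symmetry of $Q$ gives $\chi_j-\chi_i=\ln(\Gamma_{ij}/\Gamma_{ji})$. Since $(y-z)\ln(y/z)\ge2(y-z)^2/(y+z)$ for $y,z>0$,
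\begin{equation}\label{eq:sigma}
\Sigma\ge\sum_{i,j}\frac{(\Gamma_{ij}-\Gamma_{ji})^2}{\Gamma_{ij}+\Gamma_{ji}} .
\end{equation}
We have $\sum_i\rho_i\dot\chi_i=-2\ell'$, so \eqref{eq:rho} yields $\frac{d}{dr}\sum_i\rho_i\chi_i=\Sigma-2\ell'$. Jensen's inequality gives
\[
-\ln(\|f\|^2/G)\le\sum_i\rho_i\chi_i\le\ln(\|g\|^2/G).
\]
Use the left inequality at $r=0$, where $\|f\|=1$, and the right one at $r=\tau$, where $\|g\|=1$. This gives
\begin{equation}\label{eq:budget}
0\le\frac12\int_0^\tau\Sigma\,dr\le\tau\ell'-\ell .
\end{equation}
In particular, \eqref{eq:ode} holds if $\ell''\ge0$. Assume now that $\ell''<0$.

\emph{Step 2: a Riccati inequality.} Let $V=\sum_i\rho_i\phi_i^2-G''/G$. Since $\sum_i\rho_i\phi_i=-\ell'$, we have $V\ge(\ell')^2-G''/G=-\ell''>0$. By \eqref{eq:rho},
\[
V=-\sum_i\phi_i\dot\rho_i=\frac12\sum_{i,j}(\Gamma_{ij}-\Gamma_{ji})(\phi_i-\phi_j).
\]
Differentiating $\sum_ig_i(Mf)_i^2/f_i$ gives
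\[
G\dot V=\sum_i\big[(Mg)_if_i\phi_i^2-2g_i\phi_i(M^2f)_i+g_i\phi_i^2(Mf)_i\big].
\]
Substitute $(M^2f)_i=\sum_jM_{ij}f_j\phi_j$. By symmetry, the right side becomes $\sum_i\sum_jf_iM_{ij}g_j(\phi_i-\phi_j)^2$. Hence
\[
\dot V=-\sum_{i,j}\Gamma_{ij}(\phi_i-\phi_j)^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:sigma} now give $V^2\le-\dot V\Sigma/2$, that is, $1\le(\Sigma/2)\frac{d}{dr}(1/V)$. Take square roots, integrate, and apply Cauchy--Schwarz again with \eqref{eq:budget}:
\[
\tau^2\le(\tau\ell'-\ell)\Big(\frac1{V(\tau)}-\frac1{V(0)}\Big)\le\frac{\tau\ell'-\ell}{-\ell''}.
\]
This proves \eqref{eq:ode}.

\emph{Step 3.} Let $\Phi(x)=\ell(\tau e^x)+\ell(\tau e^{-x})$. Then $\Phi'(0)=0$, and $\Phi''\ge\Phi$ by \eqref{eq:ode}. Therefore
\[
\Phi(x)-\Phi(0)\cosh x=\int_0^x\sinh(x-y)\,(\Phi''-\Phi)(y)\,dy\ge0,
\]
which is the claim.

\subsection{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}

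Sa\u{g}lam \cite{saglam} proved that $F_{t+2}\ge F_t^{1+2/t}$ for all $t\ge1$, whenever $Q$ is symmetric and nonnegative and $f,g$ are nonnegative unit vectors. Both sides scale alike in $Q$, so no normalization of $Q$ is needed. Iterating gives $F_{t+2j}\ge F_t^{1+2j/t}$, and thus
\begin{equation}\label{eq:persist}
F_{t+2j}\ge e^{-2}F_t\qquad(0\le j\le t/m).
\end{equation}
Summing over $j$ gives $\sum_lF_l\ge e^{-2}F_t\,t/m$. This settles the case $t<m^2$.

Let $t\ge m^2$, so that \eqref{eq:persist} holds for $0\le j\le\sqrt t$. For these $j$, the bound $t!\le e\sqrt t\,(t/e)^t$ gives
\[
\frac{e^{-t}t^{t+2j}}{(t+2j)!}\ge\frac{e^{-j(2j+1)/t}}{e\sqrt t}\ge\frac{e^{-4}}{\sqrt t}.
\]
Since $G(\tau)=\sum_le^{-\tau}\tau^lF_l/l!$, we obtain $G(t)\ge e^{-6}F_t\ge e^{-7m}$.

For $0\le x\le m^{-1/2}$ we have $\cosh x\le1+1/m$. By Lemma~\ref{lem:convex},
\[
G(te^x)+G(te^{-x})\ge2G(t)^{\cosh x}\ge e^{-7}G(t)\ge e^{-13}F_t .
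\]
Therefore
\[
\sum_lF_l=\int_{-\infty}^{\infty}G(te^x)\,te^x\,dx\ge e^{-14}F_t\,\frac t{\sqrt m}.
\]

\subsection{Proof of Theorem~\ref{thm:moving}}\label{app:moving}

We show that the error injected at a single time can be removed at rates $d_0,d_1,\dots$ that do not depend on the attacked set. We then superpose these responses.

Write $\omega=\omega_s$, $\epsilon=a-1$, $t_0=\lfloor1/\epsilon\rfloor$, $T=\lfloor N/\epsilon\rfloor$ and $m=3\ln N$. Fix a nonempty set $S$ with $|S|\le s$.

\emph{Step 1: a linear system.} Summing the entries of \eqref{eq:super} gives $\one\T Z_S\le N\omega/\epsilon$. Hence $Z=Z_S+(\omega/\epsilon)\one$ satisfies
\[
\omega/\epsilon\le Z_i\le2N\omega/\epsilon,\qquad BZ+\one_S\le Z+2\omega\one .
\]
Let $D$ be the diagonal matrix with entries $Z_i/(Z_i+2\omega)$. Then $D(BZ+\one_S)\le Z$ and $1\le D_{ii}^{-1}\le1+2\epsilon$. Put $y(t)=(DB)^tD\one_S$. Induction on the partial sums gives
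\begin{equation}\label{eq:sumy}
\sum_{t\ge0}y(t)\le Z .
\end{equation}

\emph{Step 2: a bound at each time.} We claim that
\begin{equation}\label{eq:ht}
y(t)\le h_tZ\quad(0\le t\le T),\qquad h_t=\frac{2e^{14}m_t}{t+1}.
\end{equation}
For $t=0$ this follows from \eqref{eq:sumy}. For $t\ge1$, let $Q=D^{1/2}BD^{1/2}$, so that $y(t)=D^{1/2}Q^tD^{1/2}\one_S$. For each $i$ we can therefore write $y_i(t)=AF_t$, with $F_t$ as in Lemma~\ref{lem:pulse} and a constant $A\le\sqrt N$.

If $F_t\ge e^{-m}$, the claim follows from Lemma~\ref{lem:pulse} and \eqref{eq:sumy}. Otherwise $y_i(t)\le N^{-2}$. In that case $y_i(t)\le Z_i/t$, because $Z_i\ge1/(N\epsilon)\ge t/N^2$.

\emph{Step 3: the removal rates.} Let $\sigma_t=(1+2\epsilon)^{\min\{t+1,t_0\}}\le e^2$ for $t\ge-1$. Define $Y_S(t)=\sigma_ty(t)$ for $0\le t<T$, and $Y_S(T)=0$. Also define $X_S(0)=\one_S$ and $X_S(t)=BY_S(t-1)$ for $1\le t\le T$. Then $X_S(t)=\sigma_{t-1}D^{-1}y(t)$. We claim that
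\begin{equation}\label{eq:XY}
X_S(t)\le Y_S(t)+d_t\one\qquad(0\le t\le T),
\end{equation}
where
\[
d_t=\begin{cases}
0,&t<t_0,\\
2e^2\omega h_t,&t_0\le t<T,\\
2e^2\omega(T+2)h_T,&t=T.
\end{cases}
\]
For $t<t_0$, this follows from $\sigma_t=(1+2\epsilon)\sigma_{t-1}$. For $t_0\le t<T$, we have $\sigma_t=\sigma_{t-1}$ and $(D_{ii}^{-1}-1)y_i(t)=2\omega y_i(t)/Z_i\le2\omega h_t$. For $t=T$, we have $D_{ii}^{-1}y_i(T)\le h_T(Z_i+2\omega)\le2\omega(T+2)h_T$.

Since $T+1\le N(t_0+1)$, we have $\sum_{t=t_0}^T(t+1)^{-1}\le1+\ln N$. Treating the terms with $t<m^2$ separately, we find absolute constants $C,C'$ such that
\begin{align*}
\theta:=\sum_{t=0}^Td_t&\le C\omega\big[\sqrt m\,(1+\ln N)+m\ln(m^2+1)+m\big]\\
&\le C'\omega(\ln N)^{3/2}.
\end{align*}

\emph{Step 4: superposition.} Set $X_\emptyset=Y_\emptyset=0$. For any schedule, let
\[
\bar\zeta(t)=\sum_{j=0}^{\min\{t-1,T\}}Y_{S(t-j)}(j)\ \ge0 .
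\]
The vector $B\bar\zeta(t-1)+\one_{S(t)}$ is the same sum with $X$ in place of $Y$. By \eqref{eq:XY}, it is at most $\bar\zeta(t)+\theta\one$. Induction gives $\zeta(t)\le\bar\zeta(t)$. The sum has at most $T+1$ terms, drawn from a finite family, so it is uniformly bounded. With $c_1=1/(3C')$ we have $\theta<1/2$, and Lemma~\ref{lem:compare} applies.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the notation of Section~\ref{sec:examples}. Since $\nu_J\le J(1+13/q)^J\le Je^{13q^2}$, all sizes in the construction are $e^{O(q^2)}$. Thus $J=q^3\ge c(\ln N)^{3/2}$ for an absolute constant $c>0$. We take $c_2=25/c$.

Let $\delta=a\alpha$ and $M=\mathcal L-2gI$. From $\alpha\le1/d\le1/(100g)$ we get $1<a<2$ and $\delta g\le1/50$. Moreover,
\[
a=1+2\delta g,\qquad B=I-\delta M .
\]

\emph{Step 1: the step size $\alpha^*$.} The test vector equal to $\pm1$ on the two sides of $H$ and zero elsewhere gives $\lambda_{\max}(\mathcal L)\ge2d-h/d$.

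Let $f$ have zero sum on $H$ and satisfy $f\T\mathcal Lf=1$. The graph $H$ has algebraic connectivity at least $d-2$, so $\sum_{i\in H}f_i^2\le1$. Every other node is within distance three of $H$, so $|f_i|\le1+\sqrt3$ there. Hence $\|f\|^2\le10n_0$. The Courant--Fischer theorem gives $\lambda_2(\mathcal L)\ge1/(10n_0)\ge h/d$. It follows that $\alpha^*\le1/d$.

\emph{Step 2: the gain of a branch.} Let $M_j$ be the principal submatrix of $M$ on branch $j$, and write $\nu=\nu_j$. Its diagonal entries equal $4\nu R$. The vector $o_j=\nu E\one_{V_n}$ counts the neighbors that each node has in $K$.

Let $\psi$ equal $1$ on $V_0$ and $Rp_l$ on $V_l$ for $l\ge1$. Let $\psi'$ equal $1$ on $V_0$ and $R$ on the other groups. Direct substitution gives
\[
M_j\psi=o_j,\qquad M_j\psi'\ge\one,\qquad\psi'\le\psi .
\]
The nonnegative matrix $B_j=I-\delta M_j$ satisfies $B_j\psi'<\psi'$, so its spectral radius is below one. Thus $M_j^{-1}=\delta\sum_{r\ge0}B_j^r\ge0$. The total of $\psi$ outside $V_0$ is
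\begin{equation}\label{eq:chain}
gR\sum_{l=1}^np_l\le gR\,4^{n+1}=s/J .
\end{equation}

\emph{Step 3: fixed attacks.} Let $u\in\mathcal U$, so that $Mu\le0$. Every node $i$ then satisfies $(\deg i-2g)u_i\le1$. Hence $u_i\le2/|K|$ on $K$, and $u_i\le2/d\le2/|K|$ on $H$. The restriction $u^j$ to branch $j$ satisfies
\[
M_ju^j\le\frac2{|K|}o_j+\frac{6g}{d}\one\le\frac{2o_j+\one}{|K|}.
\]
By Step~2, $u^j\le3\psi/|K|$. Summing \eqref{eq:chain} over the branches, we get
\[
\omega_k\le\frac{3(k+s)}{|K|}=\frac{12(k+s)}{Js}.
\]
So $\omega_s\le24/J$, and $\omega_k<1/2$ for $k\le Js/25$. With Theorem~\ref{thm:fixed}, this proves 1) and 2).

\emph{Step 4: the delay of a branch.} By Step~2,
\begin{equation}\label{eq:gain}
\sum_{r\ge1}\delta\,o_j\T B_j^{r-1}=\psi\T .
\end{equation}
So $\pi_j(r)=\delta\,o_j\T B_j^{r-1}\one_{V_0}/s$ is a probability distribution on $r\ge1$.

The span of the normalized indicators of $V_0,\dots,V_n$ is invariant under $M_j$. On it, $M_j/(\nu R)$ is the tridiagonal matrix with diagonal $4$ and off-diagonal $-1$. Its eigenvalues $\vartheta_0,\dots,\vartheta_n$ lie in $(2,6)$ and do not depend on $j$. Cramer's rule for the corner entry of $(I-zB_j)^{-1}$ on this span shows that $\sum_r\pi_j(r)z^r$ is proportional to
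\[
\prod_{l=0}^n\frac{z}{1-z(1-\delta\nu R\vartheta_l)}.
\]
Thus $\pi_j$ is the law of a sum of $n+1$ independent geometric variables with means $1/(\delta\nu R\vartheta_l)$. This is the classical passage-time formula for birth-and-death chains \cite{karlin}.

The mean $\mu_j$ of $\pi_j$ is proportional to $1/\nu_j$, and $\mu_j\ge q^2/(6\delta g)$. The individual means differ by at most a factor of three, so the variance is at most $3\mu_j^2/q^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\pi_j\{r:|r-\mu_j|\le5\mu_j/q\}\ge22/25 .
\end{equation}

\emph{Step 5: the moving attack.} The intervals $I_j=[(1-6/q)\mu_j,(1+6/q)\mu_j]$ are disjoint, because $(q+6)/(q-6)<1+13/q$. Fix an integer $t^*>2\mu_1$. At time $t$, attack the group $V_0$ of branch $j$ if $t^*-t\in I_j$, and attack nothing otherwise. Consider \eqref{eq:zeta} with $\theta=1/2$.

Let $\zeta^j$ be the restriction of $\zeta$ to branch $j$. The flow from this branch into $K$ at time $t$ is $\Phi_j(t)=\delta\,o_j\T\zeta^j(t-1)\ge0$. Dropping the positive part and all inputs from outside the branch gives
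\[
\Phi_j(t)\ge\sum_{r=1}^{t-1}\delta\,o_j\T B_j^{r-1}\big(\one_{S(t-r)}-\tfrac12\one\big),
\]
where the vectors are restricted to the branch.

Let $\Delta=\lceil2/(\delta g)\rceil$, which is at most $\mu_j/q$ for all $j$. Take $t^*\le t<t^*+\Delta$. For every lag $r$ counted in \eqref{eq:cheb}, branch $j$ is attacked at time $t-r\ge1$. By \eqref{eq:chain}, \eqref{eq:gain} and \eqref{eq:cheb},
\[
\Phi_j(t)\ge\tfrac{22}{25}s-\tfrac12(s+s/J)\ge s/4 .
\]
So $\sum_j\Phi_j(t)\ge|K|$ during these $\Delta$ steps.

Let $Y(t)=\one_K\T\zeta(t)$. A node of $K$ has at most $g$ neighbors outside $K$, so the column sums of $B_{KK}$ are at least $1+\delta g$. Hence
\[
Y(t)\ge(1+\delta g)Y(t-1)+\sum_j\Phi_j(t)-|K|/2 .
\]
After the $\Delta$ steps, $Y\ge\Delta|K|/2\ge|K|/(\delta g)$. From then on, $Y(t)\ge(1+\delta g/2)Y(t-1)$.

Thus $\zeta$ diverges for $\theta=1/2$, and by monotonicity for all smaller $\theta$. By Lemma~\ref{lem:compare}, no gain function is resilient. For the saturation filter with zero noise and zero initial error, setting each attacked innovation to $\beta$ gives exactly $e(t)=2\beta P\zeta(t)$. This proves 3).

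\subsection{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

Every set $U$ of at most $2k$ sensors satisfies $\bar a\|P_{UU}\|<1$. Otherwise a Perron vector of $P_{UU}$, extended by zero, would satisfy $u\le\bar aPu$. Its $k$ largest entries carry at least half of its weight, which contradicts Theorem~\ref{thm:fixed}. So every submatrix of $B$ with at most $k$ rows and $k$ columns has norm at most $\rho=a/\bar a$.

Let $\theta$ be the left side of \eqref{eq:margin}, and fix $i$ and $t$. Write the positive part in \eqref{eq:zeta} at time $r$ as multiplication by a diagonal $0$--$1$ matrix $\Lambda_r$. Put $u_0=\Lambda_t\one_{\{i\}}$, $u_j=\Lambda_{t-j}Bu_{j-1}$ for $0<j<t$, and $u_j=0$ for $j\ge t$. Unrolling \eqref{eq:zeta} gives
\begin{equation}\label{eq:dual}
\zeta_i(t)=\sum_{j<t}u_j\T\big(\one_{S(t-j)}-\theta\one\big).
\end{equation}

Let $\tau_l$ be the $(k+1)$-th largest entry of $u_l$. Define $\vartheta_j=\max_{l\ge j}a^{j-l}\tau_l$ and $f_j=(u_j-\vartheta_j\one)_+$. Then $f_j$ has at most $k$ nonzero entries, and $\vartheta_{j+1}\le a\vartheta_j$. Since $\one\T u_{j+1}\le a\one\T u_j$, we also have $(k+1)\vartheta_j\le\one\T u_j$.

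From $u_{j+1}\le Bf_j+a\vartheta_j\one$ we get
\[
\|f_{j+1}\|\le\rho\|f_j\|+\sqrt k\,(a\vartheta_j-\vartheta_{j+1}).
\]
Sum over $j$, using $\|f_0\|\le1$ and $\sqrt k\,\vartheta_0\le1$:
\[
(1-\rho)\sum_j\|f_j\|\le2+\sqrt k\,(a-1)\sum_j\vartheta_j .
\]
Because $u_j\T\one_{S(t-j)}\le s\vartheta_j+\sqrt s\,\|f_j\|$, it follows that
\[
\sum_{j<t}u_j\T\one_{S(t-j)}\le\frac{2\sqrt s}{1-\rho}+\theta\sum_{j<t}\one\T u_j .
\]
By \eqref{eq:dual}, $\zeta_i(t)\le2\sqrt s/(1-\rho)$, and Lemma~\ref{lem:compare} applies. If $\bar a=a^2$, $a\le2$ and $p\le1/20$, then $\theta=p+a\sqrt p\le1/20+2/\sqrt{20}<1/2$.

\begin{thebibliography}{99}

\bibitem{he} X. He, X. Ren, H. Sandberg, and K. H. Johansson, ``How to secure distributed filters under sensor attacks,'' arXiv:2004.05409, 2020.

\bibitem{fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.

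\bibitem{chang} Y. H. Chang, Q. Hu, and C. J. Tomlin, ``Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks,'' arXiv:1512.03853, 2015.

\bibitem{han} D. Han, Y. Mo, and L. Xie, ``Robust state estimation against sparse integrity attacks,'' arXiv:1601.04180, 2016.

\bibitem{chen1} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation: Sensor attacks,'' arXiv:1709.06156, 2017.

\bibitem{chen2} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' arXiv:1812.08902, 2018.

\bibitem{hecdc} X. He, X. Ren, H. Sandberg, and K. H. Johansson, ``Secure distributed filtering for unstable dynamics under compromised observations,'' arXiv:1903.07345, 2019.

\bibitem{ghods} A. A. Ghods and M. Doostmohammadian, ``Resilient consensus-based target tracking under false data injection attacks in multi-agent networks,'' arXiv:2608.01222, 2026.

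\bibitem{levine} L. Levine and Y. Peres, ``Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile,'' \emph{Potential Anal.}, vol. 30, 2009.

\bibitem{gardiner} S. J. Gardiner and T. Sj\"odin, ``Partial balayage for the Helmholtz equation,'' arXiv:2404.05552, 2024.

\bibitem{npz} J. Norris, Y. Peres, and A. Zhai, ``Surprise probabilities in Markov chains,'' \emph{Combin. Probab. Comput.}, vol. 26, 2017.

\bibitem{saglam} M. Sa\u{g}lam, ``Near log-convexity of measured heat in (discrete) time and consequences,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2018.

\bibitem{shiraishi} N. Shiraishi, K. Saito, and H. Tasaki, ``Universal trade-off relation between power and efficiency for heat engines,'' \emph{Phys. Rev. Lett.}, vol. 117, 190601, 2016.

\bibitem{liyau} P. Li and S.-T. Yau, ``On the parabolic kernel of the Schr\"odinger operator,'' \emph{Acta Math.}, vol. 156, 1986.

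\bibitem{karlin} S. Karlin and J. McGregor, ``Coincidence properties of birth and death processes,'' \emph{Pacific J. Math.}, vol. 9, 1959.

\end{thebibliography}
\end{document}
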